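# On Mixtures of More Than n/2 Markov Chains: A Sharp Threshold for Exact Spectral Algorithms under LPN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta, Kumar, and Vassilvitskii gave a spectral algorithm that reconstructs almost every mixture of $L\le n/2$ Markov chains on $n$ states from its trajectories of length three. We show that the constant $1/2$ is optimal for exact spectral algorithms, assuming that learning parity with noise (LPN) is hard over large prime fields. These algorithms may use any arithmetic of polynomial size, degree, and coefficient length, together with a bounded number of eigenvalue computations. For $n/2+o(n)\le L\le n-1$, every such algorithm fails to find even one chain on almost every mixture, although almost every mixture is uniquely determined by the data.

## 1 Introduction

A population whose members move through the same states according to different rules is naturally described by a mixture of Markov chains. When each member is observed only briefly, individual trajectories cannot be classified, and the chains have to be separated using aggregate statistics.

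Gupta, Kumar, and Vassilvitskii [6] showed that trajectories of three states, or *3-trails*, can suffice. Their algorithm factors one matrix per state and aligns the factors by computing a co-kernel. It works when this co-kernel has dimension exactly $L$, the number of chains, and they call such mixtures *well-distributed*. Almost every mixture on $n\ge 2L$ states has this property, and no mixture on fewer states does. They conjectured that it is necessary for unique reconstruction. Spaeh and Tsourakakis [16] weakened it to allow disconnected chains, but still need $n\ge2L$.

This leaves a factor of two unexplained. A mixture has about $n^2L$ parameters and there are $n^3$ trail probabilities, so the data could support nearly $n$ chains. One might expect a better spectral method to close the gap. In tensor decomposition, for example, larger auxiliary matrices raise the rank that can be handled from $n$ to $(2-\epsilon)n$ [11]. In this paper we show that, under a standard cryptographic assumption, no such improvement exists here.

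Other work on these mixtures uses longer observations. Higgins and Jochmans [7] give constructive identification from three transitions, and long trajectories can be clustered [10, 12]. The closest lower bounds that we know concern tensors. Wein [18] rules out low-degree estimators for random components, and Kothari, Moitra, and Wein [11] rule out certain families of flattenings for generic components. Their bounds are unconditional. Ours is conditional, but it allows arbitrary circuits of polynomial degree.

Our proof draws on three earlier ideas. Studying efficiently computable polynomials that vanish on a model is the viewpoint of algebraic natural proofs [4, 5]. Jain, Lin, and Sahai [9] encode sparse LPN errors by low-rank matrices. The degeneration of low-rank matrices to patterns of monotone sequences comes from the Gröbner theory of determinantal ideals [17].

**Our contributions.** Fix $\delta\in(0,1)$, and assume that LPN over large prime fields is hard in dimension $d$ with noise rate $d^{-\delta}$. Any one value of $\delta$ will do.

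(i) For $n/2+O(n^{4/(4+\delta)}\log n)\le L\le n-1$, no exact spectral algorithm with polynomial cost and a bounded number of eigenvalue steps recovers a chain on a set of mixtures of positive measure. The algorithm of [6] belongs to this class, so the threshold for the class is $L=(1/2+o(1))n$.

(ii) Under the subexponential form of the assumption, the same holds for cost $2^{n^\gamma}$ and $n^\gamma$ eigenvalue steps, for some $\gamma>0$.

A short supporting argument shows that almost every mixture in this range is uniquely determined by its 3-trails. The obstruction is therefore computational. Since the failure occurs almost everywhere, it also occurs for mixtures drawn from any density, including the random instances of [6]. The result does not cover methods that only approximate the answer, such as EM, or methods that read the digits of their input, such as lattice reduction.

**Organization.** Section 2 fixes notation and states the assumption. Section 3 defines spectral algorithms and states the results. Section 4 gives the reduction in four steps. Section 5 contains the deferred proofs.

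## 2 Preliminaries

Chain $\ell\in[L]$ has transition matrix $M^\ell$. A trail uses this chain and starts at $i\in[n]$ with probability $s_i^\ell$. We describe the chain by the matrix $X^\ell(i,j)=s_i^\ell M^\ell(i,j)$, whose row sums are the $s^\ell_i$. Measure refers to Lebesgue measure on the simplex of all entries of $X^1,\dots,X^L$.

Let $O_j(i,k)$ be the probability of the trail $i\to j\to k$. Let $P_j$ and $Q_j$ be the $L\times n$ matrices whose $\ell$th rows are column $j$ and row $j$ of $X^\ell$, and let $S_j=\operatorname{diag}(s_j^1,\dots,s_j^L)$. Then

$$O_j=P_j^\top S_j^{-1}Q_j.\tag{1}$$

This formula makes sense for any complex matrices $X^\ell$ with nonzero row sums, which we call a *complex mixture*. A property is *generic* if it holds on a nonempty Zariski-open set. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, $e_h$ is a standard basis vector, and logarithms are binary.

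A *frame* $(f,g)$ consists of vectors $f_{ij},g_{ij}\in\mathbb C^L$ for $i,j\in[n]$. Its *co-kernel* $W(f,g)$ is the space of tuples $w=(y_j,z_j)_{j\in[n]}$ of vectors in $\mathbb C^L$ such that

$$\langle y_j,f_{ij}\rangle=\langle z_i,g_{ij}\rangle\qquad\text{for all }i,j.\tag{2}$$

For a mixture, put $x_{ij}=(X^\ell(i,j))_{\ell\in[L]}$. The mixture is well-distributed when $\dim W(x,x)=L$.

**Definition 1 (Cost).** *An integer polynomial has cost at most $T$ if it has at most $T$ variables, its degree is at most $T$, the absolute values of its coefficients sum to at most $2^T$, and it can be computed from its variables and $1$ by at most $T$ additions, subtractions, and multiplications.*

We use the following standard operations, each of which increases cost at most polynomially:

- Substituting polynomials into a polynomial.
- Taking products and determinants of matrices [1].
- Extracting the coefficient of a power of one variable, by running the circuit on truncated polynomials. This also gives derivatives and homogenization, and hence lets us substitute rational functions and clear denominators.
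- Fixing some variables of a nonzero polynomial to integers in $\{0,\dots,T\}$ so that it stays nonzero.

We also use a *limit principle*. Let $F_t(x)$ be a nonzero Laurent polynomial in $t$ with polynomial coefficients, and let $F_{\rm low}(x)$ be its lowest nonzero coefficient. If $F_t(x(t))=0$ and $x(t)\to x_0$ as $t\to0$, then $F_{\rm low}(x_0)=0$.

**Definition 2 (LPN).** *The problem $\mathrm{LPN}(p,d,m,\eta)$ is to distinguish $(A,Ax+e)$ from $(A,b)$. Here $A\in\mathbb F_p^{m\times d}$, $x\in\mathbb F_p^d$, and $b\in\mathbb F_p^m$ are uniform. Each entry of $e$ is independently uniform with probability $\eta$, and zero otherwise.*

**Assumption $\mathrm{LPN}_\delta$.** *For every constant $\beta$ and all large $d$, for at least half of the $d$-bit primes $p$, no Boolean circuit of size $d^\beta$ solves $\mathrm{LPN}(p,d,d^2,d^{-\delta})$ with advantage $1/d^{\beta}$.*

The *subexponential form* replaces $d^\beta$ by $2^{d^\gamma}$ for some $\gamma>0$. This is the usual large-field LPN assumption [2, 8, 9], and we need it only for half of the primes.

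## 3 Conditions for spectral reconstruction

**Definition 3 (Spectral algorithm).** *An exact spectral algorithm with $c\ge1$ eigenvalue steps and cost $T\ge n$ consists of polynomials $E_h(O,\lambda_1,\dots,\lambda_h)$ for $h\in[c]$, an $n\times n$ matrix of polynomials $U(O,\lambda_1,\dots,\lambda_c)$, and a polynomial $V(O,\lambda_1,\dots,\lambda_c)$, all of cost at most $T$. It* succeeds *on a mixture if there are complex numbers $\lambda_1,\dots,\lambda_c$ such that*

- *for each $h$, the polynomial $E_h(O,\lambda_1,\dots,\lambda_{h-1},\cdot)$ is nonzero and has $\lambda_h$ as a root, and*
- *$V\neq0$ and $U/V=X^\ell$ for some $\ell$.*

The algorithm receives exact probabilities, needs to find only one chain, and has its roots chosen for it in the most favorable way. Polynomial cost allows any bounded number of rounds of determinants, inverses, and kernels of matrices of polynomial size. An eigenvector is a kernel computation once its eigenvalue is known. Branching on comparisons or coin tosses does not affect our lower bound: if a procedure with countably many branches succeeds on a set of positive measure, then so does one branch.

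**Proposition 4 (after [6]).** *For $L\le n/2$, there is a spectral algorithm with one eigenvalue step and cost $n^{O(1)}$ that succeeds on almost every mixture.*

**Proposition 5.** *For $L\le n-1$, almost every mixture is determined by its 3-trails up to relabeling, even among complex mixtures of $L$ chains.*

Our main result is an unconditional reduction.

**Theorem 6.** *Let $\delta\in(0,1)$, let $n$ be sufficiently large, put $d=\lceil n^{4/(4+\delta)}\rceil$, and let*

$$n/2+101\,d\log n\le L\le n-1.$$

*Suppose a spectral algorithm with $c$ eigenvalue steps and cost $T$ succeeds on a set of mixtures of positive measure. Then for all but $T^{O(c)}$ primes $p$, a Boolean circuit of size $(T^c\log p)^{O(1)}$ solves $\mathrm{LPN}(p,d,n,d^{-\delta})$ with advantage at least $1/(2n^2)$.*

**Corollary 7.** *Under $\mathrm{LPN}_\delta$, any such algorithm has $T^c=n^{\omega(1)}$. Under the subexponential form, $T^c\ge2^{n^{\Omega(1)}}$.*

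*Proof.* We have $d\le n\le d^2$, and there are $2^{\Omega(d)}$ primes with $d$ bits. An algorithm violating either bound would therefore give a distinguisher forbidden by the corresponding assumption for more than half of these primes. $\square$

## 4 The reduction

Assume the hypotheses of Theorem 6, and call a polynomial *cheap* if its cost is $T^{O(c)}$. The reduction has four steps.

(i) *Parametrization*: We place the 3-trail distributions inside a strictly larger family that has free coordinates.

(ii) *Vanishing polynomial*: We turn the algorithm into a cheap nonzero polynomial in these coordinates that vanishes on mixtures. Unlike the algorithm's guarantee, this identity extends to degenerate mixtures and their limits.

(iii) *Degeneration*: We pass to a limit in which the co-kernel consists of linear codes of dimension $d$. This is possible because $L$ exceeds $n/2+d$.

(iv) *Covering*: About $n/2$ chains write codewords into the data, and the remaining chains add low-rank errors. We conclude that some cheap nonzero polynomial vanishes on codewords with such errors. This breaks LPN.

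We first simplify the algorithm. The proof of the next lemma is in Section 5.

**Lemma 8.** *There is a cheap algorithm $(E,U,V)$ with one eigenvalue step such that, for a generic complex mixture, $E(O,\cdot)$ is nonzero and every $X^\ell$ equals $(U/V)(O,\lambda)$ for one of its roots $\lambda$.*

### 4.1 Parametrization

Split $[n]$ into two *halves* of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and write $i\sim j$ if $i$ and $j$ lie in the same half. We name the coordinates of $y_j,z_j\in\mathbb C^L$ as follows.

- The vector $y_j$ has a *leaf* coordinate $y_j[i]$ for each $i\sim j$, and $z_j$ has a leaf coordinate $z_j[k]$ for each $k\not\sim j$.
- Each has $d$ *seed* coordinates. These form a vector $v_j$ inside $y_j$ and a vector $u_j$ inside $z_j$.
- The other coordinates are *idle*. We take the last coordinate of $z_j$ to be idle.

There are $n^2$ leaf coordinates and $N=2nL-n^2$ others. Given vectors $a=(a_{ij})$ in $\mathbb C^d$, let $(f(a),g(a))$ be the *special frame* for which (2) reads

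$$y_j[i]=\langle a_{ij},u_i\rangle\quad(i\sim j),\qquad\qquad \langle a_{ij},v_j\rangle=z_i[j]\quad(i\not\sim j).\tag{3}$$

Let $\Delta(f,g)$ be the determinant of the system (2) with respect to the leaf coordinates. It equals $\pm1$ on special frames. When $\Delta\ne0$, each vector $\xi\in\mathbb C^N$ of non-leaf coordinates extends, by Cramer's rule, to a unique $w(f,g,\xi)\in W(f,g)$.

We also use scalars $\rho_{jk}$ satisfying

$$\sum_k\rho_{jk}\,g_{jk}=e_L\qquad\text{for all }j.\tag{4}$$

When $\Delta'=\prod_j\det(g_{j1},\dots,g_{jL})$ is nonzero, the values $\rho'=(\rho_{jk})_{k>L}$ are free and determine the rest.

A *point* is a tuple $\zeta=(f,g,\rho',\xi,C)$, where $C=(C_j)_{j\in[n]}$ and $C_j\in\mathbb C^{L\times(L-1)}$. When $\Delta\Delta'\neq0$, define an array $O(\zeta)$ by

$$O_j(i,k)=\rho_{ij}\,\rho_{jk}\;f_{ij}^\top\,[\,C_j\mid y_j\,]\,g_{jk},\qquad\text{where }(y,z)=w(f,g,\xi).\tag{5}$$

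Write $\hat z_j$ for $z_j$ without its last coordinate. A point with $\Delta\ne0$ is *planted* if there are $\xi^1,\dots,\xi^L$, with $(y^\ell,z^\ell)=w(f,g,\xi^\ell)$, such that

$$\xi=\sum_\ell\xi^\ell,\qquad C_j=\sum_\ell\frac{y_j^\ell\,(\hat z_j^\ell)^\top}{\langle z_j^\ell,e_L\rangle}.\tag{6}$$

A *generic planted point* is one obtained from generic $(f,g,\rho',\xi^1,\dots,\xi^L)$.

**Lemma 9.** *At a planted point with $\Delta'\ne0$, the array $O(\zeta)$ satisfies (1) for the complex mixture $X^\ell(i,j)=\rho_{ij}\langle y_j^\ell,f_{ij}\rangle$. The mixtures obtained in this way are Zariski dense.*

*Proof.* By (2), $X^\ell(j,k)=\rho_{jk}\langle z_j^\ell,g_{jk}\rangle$, so (4) gives $s_j^\ell=\langle z_j^\ell,e_L\rangle$. By (6), $[\,C_j\mid y_j\,]=\sum_\ell y_j^\ell(z_j^\ell)^\top/s_j^\ell$. Substituting in (5) gives (1).

For density, consider all tuples $(f,g,\rho,w^1,\dots,w^L)$ such that the equations (2) are independent, $g_{j1},\dots,g_{jn}$ span $\mathbb C^L$ for each $j$, (4) holds, and each $w^\ell$ lies in $W(f,g)$. They form a bundle of affine spaces over an open set of frames. This set is irreducible, so its part with $\Delta\Delta'\neq0$ is dense in it. It therefore suffices to obtain a generic mixture from some such tuple.

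Choose invertible matrices $R_i$ with $R_i(s_i^\ell)_\ell=e_L$, and take

$$f_{ij}=x_{ij},\quad g_{ij}=R_ix_{ij},\quad\rho_{ij}=1,\quad y_j^\ell=e_\ell,\quad z_i^\ell=R_i^{-\top}e_\ell.$$

All requirements are immediate except the independence of (2), which is equivalent to independence for the frame $(x,x)$. This is an open condition, so one example suffices. By the Nash-Williams theorem [14], the edges of $K_{n,n}$ can be partitioned into $\lceil n^2/(2n-1)\rceil\le L$ forests. Put $x_{ij}=e_\ell$ when edge $(i,j)$ lies in forest $\ell$. The equations become the signed incidence vectors of forests on disjoint sets of coordinates, and these are independent. $\square$

### 4.2 Vanishing polynomial

The roots of $E$ may include many spurious ones, and we cannot afford to search for the right $L$ among them. We avoid this search by using the fact that a decomposition can be checked two chains at a time.

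**Lemma 10.** *There is a cheap nonzero polynomial $F(f,g,\xi,C)$ that vanishes at every planted point.*

*Proof.* Suppose each $O_j$ has rank $L$ and an invertible top-left $L\times L$ block. This holds for generic mixtures. Let $O_j^-$ be the inverse of that block, padded with zeros to size $n\times n$. Say that a pair of matrices $(X,X')$ *passes* if, for all $j$,

$$\begin{aligned}O_jO_j^-X(\cdot,j)&=X(\cdot,j),& X(j,\cdot)\,O_j^-O_j&=X(j,\cdot),\\ X(j,\cdot)\,O_j^-X(\cdot,j)&=\textstyle\sum_kX(j,k),& X(j,\cdot)\,O_j^-X'(\cdot,j)&=0.\end{aligned}\tag{7}$$

Take $X^1,\dots,X^L$ with nonzero row sums. All ordered pairs with distinct indices pass exactly when

$$O_jO_j^-P_j^\top=P_j^\top,\qquad Q_jO_j^-O_j=Q_j,\qquad Q_jO_j^-P_j^\top=S_j.$$

These identities follow from (1) by substitution. They also imply (1). Indeed, the first and third show that $P_j^\top$ spans the column space of $O_j$, so $O_j=P_j^\top Z$ for some $Z$. The second then gives $Q_j=S_jZ$.

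In (7), substitute $O=O(\zeta)$, $X=(U/V)(O,\lambda)$, and $X'=(U/V)(O,\lambda')$. Clear the denominators, which come from $\Delta$, $\Delta'$, $V$, and the block determinants. This gives cheap polynomials $\psi_h(\zeta,\lambda,\lambda')$. Put $\psi=\sum_h\omega_h\psi_h$, where the $\omega_h$ are new variables.

Likewise, clear denominators in $E(O(\zeta),\lambda)$. Let the result have degree $D$ in $\lambda$, leading coefficient $q(\zeta)$, and roots $\lambda_1,\dots,\lambda_D$ listed with multiplicity. If $q$ vanishes at every planted point, let $F=q$. Otherwise consider

$$\prod_{\alpha,\beta\in[D]}\bigl(\tau-\psi(\zeta,\omega,\lambda_\alpha,\lambda_\beta)\bigr).$$

This is the characteristic polynomial of $\psi(\zeta,\omega,\Lambda\otimes I,I\otimes\Lambda)$, where $\Lambda$ is the companion matrix. After multiplication by a power of $q$, it is a cheap polynomial. Let $F(\zeta,\omega)\tau^m$ be its lowest nonzero term in $\tau$. Wherever $q\ne0$, at least $m$ pairs $(\alpha,\beta)$ have $\psi=0$, and exactly $m$ do if $F\ne0$.

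We claim that $F$ vanishes at all planted points, for all $\omega$. If not, then $F(\zeta_0,\omega_0)\ne0$ for a generic planted $\zeta_0$ and some $\omega_0$. Exactly $m$ pairs vanish there. By Lemmas 8 and 9, they include all pairs of distinct roots among $L$ roots that give the chains.

For $\zeta$ near $\zeta_0$, number the roots so that they are close to those at $\zeta_0$. For all $\omega$ near $\omega_0$, the other $D^2-m$ pairs still have $\psi\ne0$, so the same $m$ pairs must vanish. Varying $\omega$ shows that every $\psi_h$ vanishes on them. Hence $O(\zeta)$ comes from a complex mixture for every $\zeta$ near $\zeta_0$.

Now vary only $C$. All $\rho_{ij}$ are nonzero, because the chains at $\zeta_0$ have no zero entries. In any of these mixtures, column $j$ of a chain lies in the column space of $O_j$, and row $i$ lies in the row space of $O_i$. By (5), each chain therefore has the form

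$$X(i,j)=\rho_{ij}\langle y'_j,f_{ij}\rangle=\rho_{ij}\langle z'_i,g_{ij}\rangle$$

with $(y',z')\in W(f,g)$. So the chains lie in a fixed space of dimension at most $N$. Their sum has entries $\sum_kO_j(i,k)=\rho_{ij}\langle y_j,f_{ij}\rangle$, which do not depend on $C$. The arrays thus form a set of dimension at most $N(L-1)$.

On the other hand, $O_j(\zeta_0)$ has rank $L$, so both $(f_{ij})_i$ and $(g_{jk})_k$ span $\mathbb C^L$. The affine map $C\mapsto O(\zeta)$ is therefore injective, and the dimension is $nL(L-1)$. This forces $nL\le2nL-n^2$, contradicting $L<n$. The claim follows.

Being planted does not depend on $\rho'$. We finish by fixing $\rho'$ and $\omega$ to integers that keep $F$ nonzero. $\square$

### 4.3 Degeneration

The *core* $B_j$ of $C_j$ is its submatrix on the leaf and seed coordinates. For a given $a$, an *atom* is a tuple $B=(B_j)_{j\in[n]}$ of the form

$$B_j=\theta_j\begin{pmatrix}(\langle a_{ij},u_i\rangle)_{i\sim j}\\ v_j\end{pmatrix}\begin{pmatrix}(\langle a_{jk},v_k\rangle)_{k\not\sim j}\\ u_j\end{pmatrix}^{\!\top},\tag{8}$$

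where $u_j,v_j\in\mathbb C^d$ and $\theta_j\in\mathbb C$ are arbitrary. An atom is the contribution of one chain, and $\theta_j$ plays the role of the reciprocal of its starting probability at $j$.

**Lemma 11.** *There is a cheap nonzero polynomial $G(a,B)$ that vanishes whenever $B$ is a sum of $L-1$ atoms for $a$.*

*Proof.* Let $\iota\in\mathbb C^N$ be the indicator of the last coordinates of $z_1,\dots,z_n$. Consider

$$F\bigl(f(a)+tf^\circ,\ g(a)+tg^\circ,\ \xi^\circ+\iota/t,\ C\bigr).$$

This Laurent polynomial is nonzero, as one sees at $t=1$. Let $F_{\rm low}(a,f^\circ,g^\circ,\xi^\circ,C)$ be its lowest coefficient.

Fix $\xi^1,\dots,\xi^{L-1}$ with all $\langle z_j^\ell,e_L\rangle\neq0$, and put $\xi^L=\xi^\circ+\iota/t-\sum_{\ell<L}\xi^\ell$. Idle coordinates do not occur in (3), so in the perturbed frame the leaf coordinates of $w(\cdot,\cdot,\iota)$ are $O(t)$. Hence $y_j^L$ and $\hat z_j^L$ stay bounded while $\langle z_j^L,e_L\rangle\to\infty$, and the $L$th term of $C_j$ in (6) tends to zero. By the limit principle, $F_{\rm low}$ vanishes whenever

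$$C_j=Y_j^\top\Theta_jZ_j\quad\text{for all }j.$$

Here $Y_j$ and $Z_j$ have rows $y_j^\ell$ and $\hat z_j^\ell$ for $\ell<L$, subject only to (3), and $\Theta_j$ is any invertible diagonal matrix. The core of such a $C$ is a sum of $L-1$ atoms.

It remains to remove the entries outside the core. For generic $a$ and generic seeds, the non-idle columns of $Y_j$ are linearly independent, and so are those of $Z_j$. The idle columns are unconstrained and do not affect the core. By choosing the idle columns of $Z_j$, we can prescribe the entries of $C_j$ in non-idle rows and idle columns. For a generic such choice, the square matrix $Z_j$ is invertible. The idle columns of $Y_j$ then let us prescribe the idle rows of $C_j$.

Thus, with the core fixed, the other entries range over a dense set. By continuity, $F_{\rm low}$ vanishes whenever the core is a sum of $L-1$ atoms, whatever the other entries are. Fix those entries and $f^\circ,g^\circ,\xi^\circ$ to integers that keep it nonzero. $\square$

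### 4.4 Covering

Put $\eta=d^{-\delta}$ and $r=\lceil11n\sqrt\eta\,\rceil$. Since $n^2\le d^{2+\delta/2}$, for large $n$ we have

$$\log n\le r\le n,\qquad r\lceil n/d\rceil\le24d.\tag{9}$$

A *box* consists of index sets $I,J,K$ of size at most $n$ and, for each $i\in I$, a $|J|\times d$ matrix $A_i$. The entries of these matrices are distinct variables from $a$. An array $b\in\mathbb C^{I\times J\times K}$ is *masked* if

$$b(i,\cdot,k)=A_ix_{ik}+e(i,\cdot,k)\qquad\text{for all }i,k,$$

where $x_{ik}\in\mathbb C^d$ and every slice $e(\cdot,j,\cdot)$ has rank at most $r$. The next lemma is proved in Section 5.

**Lemma 12 (Masking).** *Suppose that, for some box, a cheap nonzero polynomial $\Gamma(a,b,\nu)$ vanishes whenever $b$ is masked, for all values of the auxiliary variables $\nu$. Then the conclusion of Theorem 6 holds.*

*Proof of Theorem 6.* We construct several cheap polynomials $\Gamma$ that vanish on masked arrays. If one is nonzero, Lemma 12 finishes the proof. We assume that all are zero and deduce that $G=0$, contradicting Lemma 11.

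Call a set $\Sigma$ of core entries *free at price $m$* if $G(a,B+B')=0$ whenever $B$ is supported on $\Sigma$ and $B'$ is a sum of $L-1-m$ atoms. The empty set is free at price zero. Given a free set $\Sigma$, say that $m'$ atoms *produce* an array $b$ if there are sums of $m'$ atoms that converge to $b$ on all entries outside $\Sigma$. Arrays defined on some of the entries are extended by zero.

Two rules enlarge $\Sigma$ while adding $m'$ to the price.

*Rule A.* If, for generic $a$, $m'$ atoms produce every array on a set of entries, then that set can be added. This follows from the continuity of $G$.

*Rule B.* If a set of entries forms a box and, for generic $a$, $m'$ atoms produce every masked array on it, then the box can be added. To see this, put $\Gamma(a,b,\nu)=G(a,b+B+B')$. Here $\nu$ lists the entries of $B$ on $\Sigma$ and the parameters of the $L-1-m-m'$ atoms in $B'$. By continuity, $\Gamma$ vanishes on masked arrays. It is therefore zero by assumption, which is the required statement. Each $\Gamma$ is built directly from $G$, so costs do not accumulate.

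Rule B also applies to two disjoint boxes whose masked arrays can be produced simultaneously. First apply it to one box, including in $\nu$ the vectors $x_{ik}$ and the low-rank factors that describe the other. Then apply it to the other box, including in $\nu$ the entries of the first.

We will use the following observation. Suppose one atom produces every array

$$b(i,j,k)=\theta_j\,(A_ix_i)_j\,\phi_j(k)\qquad(\theta_j\in\mathbb C,\ x_i\in\mathbb C^d,\ \phi_j\in\mathbb C^K)\tag{10}$$

on a box with $|K|=d$. Then $25d$ atoms produce every masked array. Indeed, taking all $\phi_j=e_k$ supplies the codewords for one value of $k$, so $d$ atoms supply them all. For the errors, split $J$ into at most $\lceil n/d\rceil$ groups of at most $d$ elements, and let $\theta$ be the indicator of one group. For generic $a$, the values $(A_ix_i)_j$ on that group are arbitrary. One atom therefore supplies an arbitrary rank-one slice at each $j$ in the group. By (9), $24d$ atoms supply all the errors.

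We now add all core entries, naming each block by its row type and column type.

1. *Seed × leaf.* For a half $H$, take $u=0$ and support $\theta$ on $H$. The only nonzero entries of (8) are $\theta_jv_j(\alpha)\langle a_{jk},v_k\rangle$ with $j\in H$, $k\notin H$, and $\alpha\in[d]$. The seeds inside and outside $H$ are independent. So this is (10) with $I=[n]\setminus H$, $J=H$, and $K=[d]$. Rule B adds both halves at total price $50d$.

2. *Leaf × seed, with leaf $i\neq j$.* Partition a half into $I$ and $J$. Take $v=0$ and support $\theta$ on $J$. Replace $\theta$ by $t\theta$, and replace $u_i$ by $u_i/t$ for $i\in I$. As $t\to0$, only the entries $\theta_j\langle a_{ij},u_i\rangle u_j(\alpha)$ with $i\in I$ and $j\in J$ survive. This is again (10). Let $J$ range over the subsets of each half defined by the value of one binary digit. These at most $4\lceil\log n\rceil$ boxes cover all pairs $i\sim j$ with $i\neq j$. Rule B adds them at total price at most $100d\lceil\log n\rceil$.

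3. *Leaf × seed, with leaf $i=j$.* With $v=0$, the only entries of an atom that are nonzero and not yet free are the rows $\theta_j\langle a_{jj},u_j\rangle u_j^\top$. For generic $a$, these range over a dense set. Rule A adds them at price $1$.

4. *Seed × seed.* Fix a half $H$ and $\alpha\in[d]$. Let $\theta$ be the indicator of $H$. Take $u_j=e_\alpha$ and arbitrary $v_j$ on $H$, and take $v=0$ off $H$. Outside the free entries, this atom consists of an arbitrary column $\alpha$ in the seed × seed block of each $j\in H$. Rule A adds all these blocks at total price $2d$.

5. *Leaf × leaf.* All other entries are now free. Each half $H$ gives a box with $I=J=H$ and $K=[n]\setminus H$, where $A_i$ has rows $a_{ij}$. On it an atom equals $\theta_j\langle a_{ij},u_i\rangle\langle a_{jk},v_k\rangle$. On a group of at most $d$ states $j$, both inner products can be prescribed freely. So $48d$ atoms supply the errors for both boxes.

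   For the codewords, match the states of the two halves in pairs, leaving at most one singleton. For each pair or singleton, use an atom with $v=e_1$ on its members and $v=0$ elsewhere. Each state $j$ has at most one member $k$ in the opposite half. Put $\theta_j=1/\langle a_{jk},e_1\rangle$, or $\theta_j=0$ if there is none. For each member $k$, this atom writes the codewords $b(i,\cdot,k)=A_iu_i$ for $i\not\sim k$. The two members use the seeds $u_i$ of different halves, so their codewords can be chosen independently. Thus $\lceil n/2\rceil$ atoms supply the codewords of both boxes. Rule B adds the two boxes at price $\lceil n/2\rceil+48d$.

For large $n$, the total price is at most

$$\lceil n/2\rceil+100d\lceil\log n\rceil+100d+1\le L-1.$$

Every core entry is free, so $G=0$. This is the desired contradiction. $\square$

## 5 Analysis

### 5.1 From low-rank errors to sparse errors

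A random matrix of density $\eta$ typically has rank much larger than $r$. However, after a rescaling of entries that does not depend on the matrix, it is typically a limit of matrices of rank at most $r$. The rescaling preserves codewords.

*Proof of Lemma 12.* Identify $I$ and $K$ with subsets of $[n]$. Replace each variable $b(i,j,k)$ of $\Gamma$ by $t^{2ik}b(i,j,k)$, and take the lowest coefficient in $t$. Fix all variables other than $A=(A_i)$ and $b$ to integers that keep it nonzero. This gives a cheap nonzero polynomial $\Gamma_0(A,b)$.

Call a sequence $(i_1,k_1),\dots,(i_m,k_m)$ *increasing* if both coordinates strictly increase. Call $\Omega\subseteq I\times J\times K$ *thin* if, for each $j$, its slice is a disjoint union of at most $r$ increasing sequences.

*Vanishing on thin errors.* Given an increasing sequence, define integers by

$$\alpha_1=0,\qquad\alpha_{h+1}-\alpha_h=(i_{h+1}-i_h)(k_h+k_{h+1}),\qquad\beta_h=2i_hk_h-\alpha_h.$$

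The quantity $\alpha_h+\beta_{h'}-2i_hk_{h'}$ is zero for $h=h'$. For $h>h'$ and $h<h'$ it equals, respectively,

$$\sum_{l=h'}^{h-1}(i_{l+1}-i_l)(k_l+k_{l+1}-2k_{h'})\quad\text{and}\quad\sum_{l=h}^{h'-1}(i_{l+1}-i_l)(2k_{h'}-k_l-k_{l+1}),$$

and both are positive. Given values $\sigma_1,\dots,\sigma_m$, form the matrix with entry $\sigma_ht^{\alpha_h+\beta_{h'}}$ at $(i_h,k_{h'})$ and zero elsewhere. It has rank at most one. After each entry $(i,k)$ is divided by $t^{2ik}$, it converges to the matrix with $\sigma_h$ at $(i_h,k_h)$ and zero elsewhere.

Summing such matrices, any array $e$ with thin support is the limit of $t^{-2ik}e_t(i,j,k)$, where all slices of $e_t$ have rank at most $r$. The array $A_i(t^{2ik}x_{ik})+e_t(i,\cdot,k)$ is masked. So the limit principle gives

$$\Gamma_0\bigl(A,\ (A_ix_{ik}+e(i,\cdot,k))_{i,k}\bigr)=0.\tag{11}$$

For each thin $\Omega$, this is an identity of integer polynomials in $A$, $x$, and the entries of $e$ on $\Omega$. It therefore holds over every $\mathbb F_p$.

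*Random errors are thin.* Include each position in $\Omega$ independently with probability $\eta$. If a slice is not a union of at most $r$ increasing sequences, then by Dilworth's theorem it contains an antichain of size $r$. An antichain can be listed with $i$ nondecreasing and $k$ nonincreasing, so it is determined by its two multisets of coordinates. The probability that a given slice contains one is at most

$$\binom{n+r-1}{r}^2\eta^r\le\Bigl(\frac{2\mathrm e\,n\sqrt\eta}{r}\Bigr)^{2r}\le4^{-r}\le n^{-2}.$$

Hence $\Omega$ is thin with probability at least $1-1/n\ge3/4$.

*The distinguisher.* Discard the primes $p\le4\deg\Gamma_0$ and those dividing one fixed nonzero coefficient of $\Gamma_0$. There are $T^{O(c)}$ of them. For any other prime, choose $A$ uniformly over $\mathbb F_p$.

If $b$ is uniform, then $\Gamma_0(A,b)=0$ with probability at most $1/4$, by the Schwartz–Zippel lemma. If instead each $b(i,\cdot,k)$ is a noisy codeword of $A_i$, with its own secret and its own noise of rate $\eta$, then (11) makes this probability at least $3/4$.

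Change the at most $n^2$ vectors $b(i,\cdot,k)$ from one distribution to the other, one at a time. Some change alters the probability by at least $1/(2n^2)$. Use the first $|J|$ samples of an LPN challenge as the corresponding $A_i$ and $b(i,\cdot,k)$. Everything else can be sampled without knowing the challenge's secret, including the other codewords of $A_i$. Test whether $\Gamma_0$ vanishes, and fix the best choice of the auxiliary randomness. The resulting circuit has size $(T^c\log p)^{O(1)}$. $\square$

### 5.2 Merging eigenvalue steps

The next argument uses the perturbation method of Canny [3] and the univariate representation of Rouillier [15].

*Proof of Lemma 8.* Divide the input by the sum of its entries, multiply the output by that sum, and clear denominators. The algorithm now succeeds on a set of positive measure in $\mathbb R^{n^2L}$.

For $\epsilon\neq0$, consider the system $\epsilon\lambda_h^{T+1}+E_h=0$ for $h\in[c]$. Its leading monomials are pairwise coprime, so the monomials with all exponents at most $T$ form a basis of its quotient algebra. Let $\Lambda_h$ be the matrix of multiplication by $\lambda_h$. It is computed by repeatedly replacing $\lambda_l^{T+1}$ by $-E_l/\epsilon$, which lowers the degree. This takes at most $cT+1$ applications of one linear map on the polynomials of degree at most $cT+1$, a space of dimension $T^{O(c)}$.

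Therefore $\det(\lambda I-\sum_h\mu_h\Lambda_h)$, multiplied by a power of $\epsilon$, is a cheap polynomial $\chi(O,\mu,\lambda,\epsilon)$. It is nonzero for each $O$, and it vanishes when $\lambda=\sum_h\mu_h\lambda_h$ for a solution of the system. Restrict to a subset of successful mixtures of positive measure on which the lowest power of $\epsilon$ in $\chi$ is the same. Let $\chi_0$ be the coefficient of that power.

A successful tuple $\lambda^*$ is an isolated solution of the $c$ equations $E_h=0$ in $c$ unknowns. It is therefore a limit of solutions of the perturbed system. By the limit principle, for the given $O$,

$$\chi_0=(\lambda-\langle\mu,\lambda^*\rangle)^m\,\kappa(\mu,\lambda),$$

where $m\ge1$ and $\kappa(\mu,\langle\mu,\lambda^*\rangle)$ is not identically zero. Restrict again, so that $m$ is constant and one integer vector $\mu$ with entries in $\{0,\dots,\deg\chi_0\}$ makes this value nonzero throughout. At that $\mu$ and at $\lambda=\langle\mu,\lambda^*\rangle$,

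$$\lambda_h^*=-\,\frac{\partial_{\mu_h}\partial_\lambda^{m-1}\chi_0}{\partial_\lambda^m\chi_0}.$$

Take $E=\chi_0(O,\mu,\lambda)$ and substitute these expressions into $U/V$. This is a cheap algorithm with one step, and it succeeds on a set of positive measure.

For each $\ell$, the set of complex mixtures on which this algorithm can output $X^\ell$ is constructible, by Chevalley's theorem. For some $\ell$ it is Zariski dense, so it contains a nonempty Zariski-open set. Relabeling the chains does not change $O$, so the same holds for every $\ell$. $\square$

### 5.3 The two sides of the threshold

*Proof of Proposition 4.* Generic mixtures are well-distributed [6, Theorem 6]. One witness is obtained by setting $x_{ij}=e_\ell$ on the $\ell$th of $L$ edge-disjoint spanning trees of $K_{n,n}$, which exist for $n\ge2L$ [14].

Run the algorithm of [6], using the first $L$ columns of $O_j$ as a basis in place of its SVD. Compute the co-kernel by Cramer's rule on a fixed, generically nonzero minor. The matrix in its diagonalization step has the generically distinct eigenvalues $s_2^\ell/s_1^\ell$. Let $E$ be its characteristic polynomial, with denominators cleared. Given a root, a suitable fixed column of the adjugate is an eigenvector, and this yields a nonzero multiple of one $X^\ell$. The third identity in (7) is quadratic on the left and linear on the right, so it determines the scale. All of this has polynomial cost. $\square$

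For Proposition 5 we use a theorem of Massarenti and Mella [13, Theorem 1.5]. Let $\mathcal X\subset\mathbb P^R$ be an irreducible variety of dimension $m$ that lies in no hyperplane. Suppose that $(h+1)m+h\le R$, that the $(h+1)$st secant variety has dimension $(h+1)m+h$, and that the Gauss map of $\mathcal X$ is generically finite. Then a generic point of the $h$th secant variety has a unique decomposition into $h$ points of $\mathcal X$.

*Proof of Proposition 5.* Let $\mathcal X\subset\mathbb P^{n^3-1}$ be the closure of the 3-trail arrays of single chains. It has dimension $n^2-1$, since summing over the last state recovers the chain.

Consider $n$ chains at the point $X^\ell(i,j)=s_i^\ell\mathbf 1[j=\ell]$, with generic $s$. Let $\dot X$ lie in the kernel of the differential of $X\mapsto O$, and let $\mu_{jk}$ be the induced derivative of $M^j(j,k)$. Differentiating $O_j(i,k)=\sum_\ell X^\ell(i,j)M^\ell(j,k)$ gives

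$$\dot X^k(i,j)+s_i^j\mu_{jk}=0.$$

For $j\ne k$ we have $\dot X^k(k,j)=s_k^k\mu_{kj}$, and hence $s_k^k\mu_{kj}+s_k^j\mu_{jk}=0$. Together with the same equation for $j$ and $k$ exchanged, this forces $\mu_{jk}=0$. The rows of $\mu$ sum to zero, so $\mu=0$ and then $\dot X=0$. Thus $\mathcal X$ lies in no hyperplane, and its secant varieties have the expected dimension up to order $n$.

The $j$th slice of a single chain's array is the product of column $j$ of $X$ and row $j$ of $M$. These slices are dense among rank-one matrices. So a generic tangent space of the cone over $\mathcal X$ projects onto the tangent space to the rank-one matrices at that slice. The latter determines both factors up to scale. Knowing all rows and columns up to scale determines a generic $X$ up to scale, so the Gauss map is generically injective. The cited theorem now applies with $h=L\le n-1$. $\square$

## 6 Conclusions

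Three-state trails determine almost every mixture of up to $n-1$ chains. Under LPN, exact spectral algorithms of polynomial cost with a bounded number of eigenvalue steps reach only half of this range, and the algorithm of [6] already attains that limit to first order. Past $n/2$, the excess co-kernel can hold linear codes, and a small number of additional chains suffices to add errors to their codewords.

Two questions remain. Our bound leaves a window of width $O(n^{4/(4+\delta)}\log n)$ above $n/2$, and we do not know its true width. It would also be valuable to extend the lower bound to algorithms that only approximate the chains, for example on smoothed mixtures. Our reduction relies on exact polynomial identities and does not apply to them.
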